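# On How Far Residue Counts Determine the Uniqueness of DFT-Sparse Reconstruction at Prime Power Lengths

Claude

*Autonomous unpublished manuscript*

A signal of length $N=p^r$, with $p$ prime, has a given DFT support, and some of its samples are missing. Existing uniqueness tests count samples and frequencies in residue classes. We ask how much such counts can tell. The rank $\rho$ of the reconstruction problem is at most the number $\tau$ of disjoint paths from the available samples to the support in the FFT graph, and $\tau$ depends only on the counts. For every support and every profile of counts, we prove that the mean of $\tau/\rho$ over the sample sets with that profile is at most $1+r(1-1/p)$. A routing condition on the counts is necessary for uniqueness. With a margin of order $\log^2N$, it is sufficient for almost all amplitudes, for all but a fraction $1/N$ of those sets. For every individual set, $\tau\le 2^{r-1}(r-1)!\,\rho$, a factor independent of $p$. No test based on the profile is exact for $N=2^r\ge16$.

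## 1. Introduction

Stanković and Daković [1] study the uniqueness of a DFT-sparse reconstruction of length $2^r$ by varying the missing samples. Once the support is known, their tests use two kinds of data: the numbers of missing samples in the classes modulo $2^h$, and the numbers of active frequencies in the classes modulo $2^{r-h}$. This suggests asking what the best test built from such data can achieve.

The basic quantity is the rank of the DFT submatrix given by the available samples and the support. For prime $N$, Chebotarev's theorem states that every square submatrix is nonsingular [2]. For prime powers, the sample sets that work with *every* support of the same size are characterized in [3, 4]. Rank-deficient submatrices are studied in [5]. The recent paper [6] finds the exact rank, in terms of a matching number, when each index set is obtained by letting some base-$p$ digits vary freely and fixing the others. Probabilistic results such as [7, 8] draw at least one of the sets uniformly from the whole index range, so they do not cover arbitrarily prescribed counts.

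We allow arbitrary counts on both sides and compare the rank with a flow in the FFT graph. If the edges of that graph had independent generic weights, the two would be equal [9]. The actual weights are fixed roots of unity, and equality can fail. We show that the loss is at most logarithmic for a typical set with given counts, and at most a constant depending on $r$ for every set. The second bound is informative when $p$ is large relative to $r$. We know of no earlier constant-factor estimate valid for all submatrices, even for $N=p^2$.

Several tools are borrowed. Our random model is Owen's scrambling [10]. Lemmas 6 and 7 are versions of the scaling and convexity results of Barthe [11] and Atiyah [12]. We also use Gurvits's operator scaling [13, 14]. The idea of bounding a rank by scaling and then comparing two traces comes from work on design matrices, such as [15].

Section 2 states the results and gives examples. Section 3 contains the proofs. Section 4 constructs two sample sets with equal counts and opposite behavior.

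## 2. On the Rank and Uniqueness for Given Residue Counts

Let $N=p^r$, with $p$ prime and $r\ge1$, and let $\omega=e^{j2\pi/N}$. Denote the set of available positions by $A\subseteq\mathbb Z_N$ and the DFT support by $K\subseteq\mathbb Z_N$. Both are nonempty, and $s=|K|$. Put

$$\rho(A,K)=\operatorname{rank}\,(\omega^{nk})_{n\in A,\;k\in K}.$$

The variations of the missing samples that keep the spectrum inside $K$ form a space of dimension $s-\rho$. As in [1], a signal is *unique* if no other signal of the same or lower sparsity has the same samples on $A$.

A *scrambling* is a permutation of $\mathbb Z_N$ that maps classes modulo $p^h$ onto classes modulo $p^h$, for every $h$. Two sets have the same *profile* if a scrambling maps one onto the other. Thus the profile records all residue counts and their nesting, and forgets only the names of the classes. The profiles of $A$ and $K$ determine all the quantities used by the tests in [1].

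The *FFT graph* has levels $h=r,\dots,0$. A node of level $h$ is a pair $(c,d)$, where $c$ is a class modulo $p^h$ and $d$ is a class modulo $p^{r-h}$. An edge goes from $(c,d)$ at level $h+1$ to $(c',d')$ at level $h$ if $c\subset c'$ and $d'\subset d$. Level $r$ consists of the time instants, and level $0$ of the frequencies.

There is one path from each instant $n$ to each frequency $k$. The paths $n\to k$ and $n'\to k'$ meet exactly when

$$(n-n')(k-k')\equiv0\pmod N. \tag{1}$$

Let $\tau(A,K)$ be the largest number of node-disjoint paths from $A$ to $K$. It depends only on the two profiles, and is found by one maximum flow computation on $(r+1)N$ nodes. Finally, put

$$R=1+r(1-1/p).$$

**Theorem 1.** *We always have $\rho(A,K)\le\tau(A,K)$. If $A'$ is drawn uniformly from the sets with the profile of $A$, then*

$$\mathbb E\,\frac{\tau(A,K)}{\rho(A',K)}\le R. \tag{2}$$

For $N=2^r$ the factor is $1+r/2$, which equals $6$ for $N=1024$. In particular, no upper bound on the rank computed from the profiles can improve on $\tau$ by more than the factor $R$.

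Uniqueness needs full rank, and for this we ask for spare paths. A set of classes modulo $p^h$ is *balanced* if, for each $l\le h$, the numbers of its members in the different classes modulo $p^l$ differ by at most one. A single class is always balanced.

Fix a level $h$. For each class $d$ modulo $p^{r-h}$, choose $m$ pairwise disjoint balanced sets, each consisting of $|K\cap d|$ classes modulo $p^h$. *Mark* the node $(c,d)$ for every chosen $c$. The *margin* $m(A,K)$ is the largest $m\ge0$ for which, at some level, the $ms$ marked nodes can be made the endpoints of disjoint paths from $A$.

The margin depends only on the profiles. Taking $h=0$ shows that $\tau=s$ implies $m\ge1$. Hence a margin of at least one is necessary for $\rho=s$.

**Theorem 2.** *With $A'$ as in Theorem 1,*

$$\Pr\{\rho(A',K)<s\}\le s\,e^{-m(A,K)/R}. \tag{3}$$

**Corollary 3.** *Let $s<N$ and $m^*=\min_{k\notin K}m(A,K\cup\{k\})$.*

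*(i) If $m^*=0$, then no signal with support $K$ is unique, for any sample set with the profile of $A$.*

*(ii) If $m^*\ge3R\ln N$, then almost every signal with support $K$ is unique, for all but a fraction $1/N$ of the sample sets with that profile.*

Here "almost every" refers to Lebesgue measure on the amplitudes.

*Example.* One example in [1] has $N=32$, with samples $3$ and $19$ among those missing, and with $K$ equal to the odd frequencies other than $19$. Only $15$ nodes of level $4$ lie on paths from $A$ to the $16$ odd frequencies. Hence $m^*=0$: a marking with $m\ge 1$ would extend to $16$ disjoint paths, by the fact on balanced sets quoted in Section 3.3 and the bound $\rho\le\tau$. Uniqueness therefore fails for all amplitudes.

*Example.* Let $p=2$ and $1\le h\le r-2$, and let $S$ be any nonempty set of integers with $r-h$ binary digits. Let $K$ consist of their bit reversals, and put

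$$A=\{c+2^hn:\ 0\le c<2^h,\ n\in S\}.$$

For fixed $c$, the paths from $c+2^hn$ to the reversal of $n$ are disjoint by (1). Therefore $m(A,K)\ge2^h$.

Now add a frequency $k$. If it shares a class modulo $2^{r-h}$ with a member of $K$, use the balanced pairs $\{2i,2i+1\}$ for that class. Otherwise, mark its node for half of the values of $c$. Each such mark displaces at most one other mark with the same $c$, because the endpoint sets of disjoint paths form a matroid. In both cases $m^*\ge2^{h-1}$.

For large $N$, Corollary 3 thus applies with $|A|=O(s\log^2N)$, however irregular $S$ is. In contrast, suppose that $S$ misses a class modulo $4$. Then a comb of sparsity $2^{h+2}$ vanishes on the samples, so guarantees that ignore the support stop at sparsity $O(\log^2N)$. Here $s$ can be of order $N/\log^2N$.

The next result involves no randomness.

**Theorem 4.** *For all $A$ and $K$,*

$$\rho(A,K)\le\tau(A,K)\le2^{r-1}(r-1)!\;\rho(A,K). \tag{4}$$

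**Corollary 5.** *Let $N=p^2$. Let $\alpha_c$ and $\beta_d$ be the numbers of elements of $A$ and $K$ in the classes $c$ and $d$ modulo $p$. Then $\tau/2\le\rho\le\tau$, where*

$$\tau=\min_{I,J\subseteq\mathbb Z_p}\Big(|I||J|+\sum_{c\notin I}\alpha_c+\sum_{d\notin J}\beta_d\Big). \tag{5}$$

*Example.* Let $N=p^2$. If $A$ is spread evenly over $a$ classes modulo $p$, and $K$ over $b$ classes, then $\tau=\min\{|A|,s,ab\}$. The rank is at least half of this, wherever the points lie.

## 3. Proofs of the Theorems and Corollaries

We write $\|\cdot\|$ for the Frobenius norm and $\Pi(B)$ for the orthogonal projection onto the range of $B$. In exponents, a class stands for its least nonnegative member.

### 3.1. The Upper Bound and Two Scaling Lemmas

Attach to the node $(c,d)$ the comb $e_{c,d}$, equal to $\omega^{dn}$ for $n\in c$ and to zero elsewhere. The combs of one level form an orthogonal basis of $\mathbb C^N$. Combs of consecutive levels are orthogonal unless their nodes are joined. The matrix of their inner products splits into $p\times p$ blocks, the *butterflies*. Each block is a $p$-point DFT matrix up to nonzero row and column factors.

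By Menger's theorem, some $\tau$ nodes meet every path from $A$ to $K$. Let $x$ be supported on $A$ and orthogonal to the combs of these nodes. If $x$ had a nonzero DFT coefficient in $K$, we could trace it back to $A$ through nodes whose combs are not orthogonal to $x$. This is impossible, so $\rho\le\tau$.

**Lemma 6.** *Let $B_i$ be finitely many matrices with a common row set, each with independent columns, and let $\lambda_i>0$. Partition the rows into blocks, and give each block $d$ a real number $x_d$. Suppose that*

$$f(G)=\sum_i\lambda_i\ln\det(B_i^*GB_i)-\sum_dx_d\ln\det G_d$$

*is bounded below on the positive definite block diagonal matrices $G=\bigoplus_dG_d$. Then for every $\varepsilon>0$ there is such a $G$ for which each diagonal block $d$ of $\sum_i\lambda_i\Pi(G^{1/2}B_i)$ is within $\varepsilon$ of $x_dI$ in operator norm.*

*Proof.* The function $f(G)+\varepsilon\ln\operatorname{tr}(G+G^{-1})$ attains its minimum. At a minimizer, differentiate along $G^{1/2}e^{tH}G^{1/2}$ at $t=0$, where $H$ is Hermitian and block diagonal. The derivative of $f$ is

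$$\operatorname{tr}H\Big(\sum_i\lambda_i\Pi(G^{1/2}B_i)-\bigoplus_dx_dI\Big). \tag{6}$$

The derivative of the added term has modulus at most $\varepsilon\|H\|_{\rm op}$. The two derivatives cancel for every $H$, which gives the claim. ∎

For a subspace $W\subseteq\mathbb C^K$, consider the positive semidefinite matrices whose range lies in $G^{1/2}W$ for some positive diagonal $G$. Let $\mathcal C(W)$ be the closure of this set. Its members have rank at most $\dim W$.

The next lemma replaces separate scalings by a common one without changing any eigenvalues. This makes the losses at successive FFT levels add rather than multiply.

**Lemma 7.** *Let $S_i\in\mathcal C(W_i)$ for finitely many $i$. There are $S_i'\in\mathcal C(W_i)$ such that:*

*(a) $S_i'$ has the same eigenvalues as $S_i$;*

*(b) $\sum_iS_i'$ has the same diagonal as $\sum_iS_i$;*

*(c) $\sum_iD_iS_i'D_i^*\in\mathcal C(\sum_iD_iW_i)$ for all unitary diagonal matrices $D_i$.*

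*Proof.* First suppose that the range of $S_i$ lies in $G_i^{1/2}W_i$. By the spectral theorem,

$$S_i=\sum_l\lambda_{il}\Pi(G_i^{1/2}B_{il}),$$

where $\lambda_{il}>0$ and the ranges of $B_{i1},B_{i2},\dots$ are nested subspaces of $W_i$. Define $S_i(G)$ by replacing $G_i$ with $G$. The ranges stay nested, so the eigenvalues of $S_i(G)$ do not depend on $G$.

By the Cauchy–Binet formula,

$$f_i(G)=\sum_l\lambda_{il}\ln\det(B_{il}^*GB_{il})-\sum_kS_i(k,k)\ln G(k,k)$$

is convex in the variables $\ln G(k,k)$. By (6), its gradient vanishes at $G_i$. Hence each $f_i$ is bounded below, and so is their sum.

Lemma 6, with blocks of size one, gives a single $G$ for which the $S_i(G)$ satisfy (b) to within $\varepsilon$. They satisfy (c) because $G$ commutes with every $D_i$.

In general, approximate the $S_i$ by matrices of the above kind, let $\varepsilon\to0$, and pass to a convergent subsequence. ∎

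### 3.2. Proof of Theorem 1

Write $A'=\varphi(A)$, where $\varphi$ is a uniform scrambling. Put $v_n=(\omega^{nk})_{k\in K}$ and $D_t=\operatorname{diag}(v_t)$. For a class $c$ modulo $p^h$, let $\varphi_c$ be a uniformly random bijection from $c$ onto $p^h\mathbb Z_N$ that maps subclasses onto subclasses. Put

$$W_c=\operatorname{span}\{v_n:\ n\in\varphi_c(A\cap c)\}.$$

These objects can be generated recursively. Let $c_1,\dots,c_p$ be the subclasses of $c$ modulo $p^{h+1}$, with independent maps $\varphi_{c_i}$. Independently, choose $t_1,\dots,t_p\in p^h\mathbb Z_N$ uniformly, subject to being distinct modulo $p^{h+1}$. Setting $\varphi_c=\varphi_{c_i}+t_i$ on $c_i$ gives the correct distribution, and

$$W_c=\sum_iD_{t_i}W_{c_i}.$$

Fix $\tau$ disjoint paths from $A$ to $K$. Let $K_c$ be the set of endpoints of those that start in $c$. By descending induction on $h$, we construct a random $S_c\in\mathcal C(W_c)$ whose diagonal is the indicator of $K_c$ and which satisfies

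$$\mathbb E\|S_c\|^2\le|K_c|\big(1+(r-h)(1-1/p)\big). \tag{7}$$

For $h=r$, take the diagonal matrix with the required diagonal. If $K_c$ is nonempty, it has one element and $W_c$ is spanned by the all-ones vector. So this matrix belongs to $\mathcal C(W_c)$.

For $h<r$, apply Lemma 7 to the matrices $S_{c_i}$ before drawing the $t_i$, and put

$$S_c=\sum_iD_{t_i}S_i'D_{t_i}^*.$$

This matrix lies in $\mathcal C(W_c)$ and has the required diagonal. By Lemma 7(a),

$$\|S_c\|^2=\sum_i\|S_{c_i}\|^2+\sum_{i\ne l}\sum_{k,k'}\omega^{(t_i-t_l)(k-k')}S_i'(k,k')S_l'(k',k). \tag{8}$$

For $i\ne l$, the difference $t_i-t_l$ is uniform on $p^h\mathbb Z_N\setminus p^{h+1}\mathbb Z_N$. The mean of the phase in (8) is therefore

- $1$, if $p^{r-h}$ divides $k-k'$;
- $-1/(p-1)$, if $p^{r-h-1}$ divides $k-k'$ but $p^{r-h}$ does not;
- $0$, otherwise.

In the first two cases, every vector of $W_{c_i}$ has equal entries at $k$ and $k'$. Writing $y_i$ for the diagonal of $S_i'$, we then have

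$$S_i'(k,k')=\sqrt{y_i(k)y_i(k')}\ge0.$$

The second case thus contributes a nonpositive amount and can be dropped.

For a class $d$ modulo $p^{r-h}$, let $y_i(d)$ be the sum of $y_i$ over $K\cap d$. By two applications of the Cauchy–Schwarz inequality, the mean of the last sum in (8) is at most

$$\sum_d\sum_{i\ne l}y_i(d)y_l(d)\le\Big(1-\frac1p\Big)\sum_d\Big(\sum_iy_i(d)\Big)^2=\Big(1-\frac1p\Big)\sum_d|K_c\cap d|^2.$$

At most one path visits the node $(c,d)$, so $|K_c\cap d|\le1$. The right side equals $(1-1/p)|K_c|$, and (7) follows.

At $h=0$ we obtain a positive semidefinite matrix $S$ with trace $\tau$, rank at most $\rho(A',K)$, and $\mathbb E\|S\|^2\le R\tau$. The inequality $\tau^2\le\rho(A',K)\|S\|^2$ now gives (2). ∎

### 3.3. Proof of Theorem 2

We use two published facts.

- Every square submatrix of the $p^h$-point DFT matrix whose row set is balanced is nonsingular [3], [4, Theorem 4].
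- Let independent random positive semidefinite $s\times s$ matrices have operator norm at most one, and let the mean of their sum be at least $\mu I$. Then the sum is singular with probability at most $se^{-\mu}$ [16, Theorem 1.1, with $\delta=1$].

Let $m=m(A,K)\ge1$ be attained at level $h$. Condition on the way $\varphi$ permutes the classes modulo $p^h$. Scramblings preserve balanced sets and disjoint paths. We may therefore assume that $\varphi$ fixes these classes and acts inside them uniformly and independently.

*Step 1: random independent sets.* Choose $k_d\in K\cap d$ for each class $d$ modulo $p^{r-h}$ that meets $K$. For a class $c$ modulo $p^h$, let $E_c$ be the set of $d$ for which $(c,d)$ is marked.

The paths ending at these nodes extend disjointly to the frequencies $k_d$. Translating a sample set does not change the rank. Theorem 1 and Jensen's inequality therefore give

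$$\mathbb E\,\rho\big(\varphi(A\cap c),\{k_d:d\in E\}\big)\ge|E|/R\qquad(E\subseteq E_c). \tag{9}$$

Call $I\subseteq E_c$ *independent* if the columns $k_d$, $d\in I$, are linearly independent on $\varphi(A\cap c)$. We claim that an independent set $I_c$ can be chosen, using $\varphi|_c$ and additional randomness, so that

$$\Pr\{d\in I_c\}=1/R\qquad(d\in E_c). \tag{10}$$

The attainable vectors of probabilities form a compact convex subset of the nonnegative orthant, closed under decreasing coordinates. Given weights $w_d\ge0$, the greedy algorithm finds an independent set of weight

$$\int_0^\infty\operatorname{rank}\{d:w_d>t\}\,dt.$$

By (9), its mean is at least $\sum_dw_d/R$. So no hyperplane separates the constant vector $1/R$ from the attainable set, which proves (10). We make these choices independently for different $c$.

*Step 2: a common scaling.* Choose $|I_c|$ instants of $\varphi(A\cap c)$ that give a nonsingular submatrix with the columns $k_d$, $d\in I_c$. Let $B_c$ have the corresponding vectors $v_n$ as its columns. Empty determinants are taken to be one.

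Partition $K$ into the blocks $K\cap d$. On such a block, each $v_n$ with $n\in c$ is a multiple of $u_{c,d}=(\omega^{ck})_{k\in K\cap d}$. For block diagonal positive definite $G$, the Cauchy–Binet formula gives

$$\det(B_c^*GB_c)\ge\gamma\prod_{d\in I_c}u_{c,d}^*G_du_{c,d}.$$

Here $\gamma>0$ can be taken independent of $G$ and of the finitely many outcomes. By (10),

$$\sum_c\mathbb E\ln\det(B_c^*GB_c)\ge\text{const}+\frac1R\sum_{(c,d)\ \rm marked}\ln(u_{c,d}^*G_du_{c,d}).$$

By the first fact, for fixed $d$ the marked vectors $u_{c,d}$ form $m$ bases of $\mathbb C^{K\cap d}$. Hadamard's inequality, applied to each basis, shows that the right side is at least $\text{const}+(m/R)\ln\det G$.

Lemma 6 now gives a nonrandom $G$ for which every diagonal block of $\sum_c\mathbb E\,\Pi(G^{1/2}B_c)$ is at least $(m/R-\varepsilon)I$.

*Step 3: random shifts.* Shift each set $\varphi(A\cap c)$ by an independent uniform $t_c\in p^h\mathbb Z_N$. The union of the shifted sets still has the distribution of $A'$. Put

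$$\Pi_c=D_{t_c}\Pi(G^{1/2}B_c)D_{t_c}^*.$$

These projections are independent. Averaging over $t_c$ removes the off-diagonal blocks and preserves the diagonal ones. Hence $\sum_c\mathbb E\,\Pi_c\ge(m/R-\varepsilon)I$.

Each $D_{t_c}$ is scalar on every block, so it commutes with $G$. The range of every $\Pi_c$ therefore lies in $G^{1/2}\operatorname{span}\{v_n:n\in A'\}$. If $\rho(A',K)<s$, then $\sum_c\Pi_c$ is singular. The second fact, with $\varepsilon\to0$, gives (3). ∎

### 3.4. Proof of Corollary 3

If $m^*=0$, then the columns indexed by some $K\cup\{k\}$ are dependent, for every sample set with the given profile. A dependence involves a member of $K$, since column $k$ is nonzero. Adding a suitable multiple of it to the spectrum cancels a component and creates at most one. The available samples do not change. This proves (i).

In case (ii), Theorem 2 and a union bound show that, with probability at least $1-N^2e^{-m^*/R}\ge1-1/N$,

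$$\rho(A',K\cup\{k\})=s+1\qquad\text{for all }k\notin K. \tag{11}$$

The rest is a standard argument; compare [17]. Under (11), no other set of at most $s$ columns spans a space containing the span of the columns in $K$. The amplitude vectors that admit another explanation therefore lie in finitely many proper subspaces. ∎

### 3.5. Proof of Theorem 4

Let $P_c$ restrict a signal to a class $c$ modulo $p^a$. Let $Q_d$ restrict its spectrum to a class $d$ modulo $p^b$. When $a+b\le r$, these projections commute. We call the ranges of the $P_cQ_d$ the *pieces* of type $(a,b)$. A subspace has *type* $(a,b)$ if it is a sum of subspaces of these pieces.

Let $U$ consist of the signals supported on $A$, and $U'$ of the signals whose DFT vanishes on $K$. Write

$$\delta(W,W')=\dim W-\dim(W\cap W').$$

For $1\le q\le r$, a *$q$-chain* is a sequence $U=W_0,W_1,\dots,W_q=U'$ in which $W_i$ has type $(q-i,i)$. Its *cost* is $\sum_i\delta(W_i,W_{i+1})$. Let $\rho_q$ be the least cost. Then $\rho_1=\rho$, so it suffices to prove

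$$\tau\le\rho_r,\qquad\rho_{q+1}\le2q\rho_q\quad(1\le q<r). \tag{12}$$

*Step 1: the finest chains.* In an $r$-chain, each subspace is spanned by combs of one level. Call their nodes *chosen*. A path from $A$ to $K$ starts at a chosen node and ends at an unchosen one.

By Chebotarev's theorem, a butterfly with $a$ chosen inputs and $b$ unchosen outputs contributes $\min\{a,b\}$ to the cost. At most that many disjoint paths can pass from a chosen to an unchosen node there. Hence $\tau\le\rho_r$.

*Step 2: a family of maps.* Fix $q<r$ and put $\nu=\rho_{q+1}$. Chains whose intermediate spaces are all zero, or all $\mathbb C^N$, show that $\nu\le\min\{|A|,s\}$.

Let $X_0=U$ and $Y_q=\mathbb C^N/U'$. For $0<i<q$, let $X_i$ and $Y_i$ be copies of $\mathbb C^N$. Decompose $X_i$ and $Y_i$ according to the pieces of type $(q-i,i)$. Add spaces $X_*$ and $Y_*$, of dimensions $s-\nu$ and $|A|-\nu$, each regarded as one piece. The direct sum $X$ of the $X$-spaces and the direct sum $Y$ of the $Y$-spaces have equal dimensions.

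Consider the following maps from $X$ to $Y$, each acting from one piece into one piece:

- for $0\le i<q$, the set $\mathcal F_i$ of projections $P_cQ_d$ of type $(q-i,i+1)$, viewed as maps $X_i\to Y_{i+1}$;
- for $0<i<q$, the set $\mathcal T_i$ of projections of type $(q-i,i)$, viewed as maps $X_i\to Y_i$;
- spanning sets for all maps $X_0\to Y_*$ and for all maps $X_*\to Y_q$.

We claim that the images of any subspace $X'\subseteq X$ span a space of dimension at least $\dim X'$. Let $X_i'$ and $X_*'$ be the projections of $X'$ to the summands. Let $Y_i'$ and $Y_*'$ be the summands of the span of its images. Put

$$H_{i+1}=\sum_{F\in\mathcal F_i}FX_i'\subseteq\mathbb C^N.$$

Then $H_{i+1}\supseteq X_i'$, and $U,H_1,\dots,H_q,U'$ is a $(q+1)$-chain. Also, $Y_i'\supseteq X_i'+H_i$ for $0<i<q$, and $Y_q'$ contains the image of $H_q$. Bounding the cost of this chain gives

$$\nu\le|A|-\dim X_0'+\sum_{0<i<q}(\dim Y_i'-\dim X_i')+\dim Y_q'.$$

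If $X_0'\ne0$, then $Y_*'=Y_*$, so this inequality proves the claim when $X_0'\ne0$ and $X_*'=0$. In all remaining cases,

$$\dim Y_*'+\dim Y_q'\ge\dim X_0'+\dim X_*',$$

because $X_*'\ne0$ forces $Y_q'=Y_q$. The inclusions $Y_i'\supseteq X_i'$ then finish the claim.

*Step 3: scaling.* Gurvits's theorem [13, 14] states the following. If square matrices $T$ have the property just proved, then the alternating normalizations

$$T\mapsto\Big(\sum TT^*\Big)^{-1/2}T,\qquad T\mapsto T\Big(\sum T^*T\Big)^{-1/2}$$

bring both sums arbitrarily close to the identity.

For our maps, the normalizing matrices are block diagonal with respect to the pieces. We thus obtain inner products on $X$ and $Y$, with orthogonal pieces, for which both sums are within $\varepsilon$ of the identity. Norms, adjoints and orthogonal projections now refer to these inner products. We omit errors that tend to zero with $\varepsilon$; they are uniform over all subspaces and phases used below.

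For a subspace $W$ of type $(q-i,i)$, let $\Pi_W$ be the orthogonal projection onto its image in $Y_i$. Define

$$\operatorname{out}_i(W)=\sum_{F\in\mathcal F_i}\|F|_W\|^2,\qquad\operatorname{in}_i(W)=\sum_{F\in\mathcal F_{i-1}}\|\Pi_WF\|^2.$$

For $0<i<q$, each $T\in\mathcal T_i$ maps $W$ into $W$, so $\|T|_W\|\le\|\Pi_WT\|$. Therefore

$$\operatorname{in}_i(W)=\dim W-\sum_{T\in\mathcal T_i}\|\Pi_WT\|^2\le\dim W-\sum_{T\in\mathcal T_i}\|T|_W\|^2=\operatorname{out}_i(W), \tag{13}$$

with equality for $W=\mathbb C^N$. Moreover, $\operatorname{out}_0(U)=|A|-\dim Y_*=\nu$. It follows that for every $i$, the operators $\sum_{F\in\mathcal F_i}F^*F$ and $\sum_{F\in\mathcal F_i}FF^*$ have trace $\nu$. Both are at most $I$.

*Step 4: Galois conjugation.* For $t\in\{0,\dots,p-1\}$, put $u=1+tp^{r-q}$. Choose an automorphism $\sigma$ of $\mathbb C$ with $\sigma(\omega)=\omega^u$.

For $0\le i\le q$, define a $\sigma$-semilinear bijection $\Sigma_i$ of $\mathbb C^N$ as follows. If the spectrum of $x$ lies in the class $d$ modulo $p^i$, put

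$$(\Sigma_ix)(n)=\omega^{-(u-1)dn}\,\sigma(x(n)).$$

This preserves the time support of $x$ and moves frequency $k$ to $d+u(k-d)$. Hence $\Sigma_i$ preserves type $(q-i,i)$. We have $\Sigma_0U=U$. Since $(u-1)p^q\equiv0\pmod N$, we also have $\Sigma_qU'=U'$.

Because $u\equiv1\pmod p$, the map $\Sigma_i$ preserves frequency classes modulo $p^{i+1}$ as well. Comparing the definitions gives $\Sigma_{i+1}=\Theta_i\Sigma_i$ for $i<q$, where

$$\Theta_i=\sum_{P_cQ_d\in\mathcal F_i}e^{-j2\pi tcd_i/p^{q-i}}P_cQ_d$$

and $d_i$ is the coefficient of $p^i$ in the base-$p$ expansion of $d$.

Take a $q$-chain of least cost and apply $\Sigma_i$ to its $i$th member. Semilinear bijections preserve $\delta$. We thus obtain a $q$-chain $(W_i)$, depending on $t$, with

$$\sum_i\delta(\Theta_iW_i,W_{i+1})=\rho_q. \tag{14}$$

*Step 5: comparing two traces.* View $\Theta_i$ as a map $X_i\to Y_{i+1}$, and put

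$$L_i=(I-\Pi_{W_{i+1}})\Theta_i|_{W_i}.$$

By (14), the ranks of the $L_i$ sum to $\rho_q$. At most one member of $\mathcal F_i$ connects any two given pieces, so

$$\|L_i\|^2\ge\operatorname{out}_i(W_i)-\operatorname{in}_{i+1}(W_{i+1}).$$

Now (13) and $\operatorname{in}_q(U')=0$ give $\sum_i\|L_i\|^2\ge\nu$. The singular values of $L_i$ are at most those of $\Theta_i$. The Cauchy–Schwarz inequality therefore yields, for every $t$,

$$\nu^2\le\rho_q\sum_{i=0}^{q-1}\operatorname{tr}(\Theta_i^*\Theta_i)^2. \tag{15}$$

Expand the $i$th trace into terms $\operatorname{tr}(F_1^*F_2F_3^*F_4)$. A term vanishes unless its four maps have labels $(c,d),(c',d),(c',d'),(c,d')$, with $c\equiv c'\pmod{p^{q-i-1}}$ and $d\equiv d'\pmod{p^i}$. Its phase is

$$e^{j2\pi t(c-c')(d_i-d_i')/p^{q-i}}.$$

Since $p$ is prime, this has mean zero over $t$ unless $c=c'$ or $d=d'$. The surviving terms are nonnegative, and their sum is at most

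$$\operatorname{tr}\Big(\sum_{F\in\mathcal F_i}F^*F\Big)^2+\operatorname{tr}\Big(\sum_{F\in\mathcal F_i}FF^*\Big)^2\le2\nu.$$

Averaging (15) over $t$ and letting $\varepsilon\to0$ gives $\nu^2\le2q\nu\rho_q$. This proves (12). ∎

### 3.6. Proof of Corollary 5

For $r=2$, the middle level of the graph is a $p\times p$ array. A set of its nodes can be extended to disjoint paths exactly when it has at most $\alpha_c$ nodes in each row $c$ and at most $\beta_d$ nodes in each column $d$. The max-flow min-cut theorem gives (5), the classical Gale–Ryser expression. Theorem 4 gives the factor two. ∎

## 4. The Worst Case for Tests Based on Counts

The results above leave a gap between necessary and sufficient conditions. Some gap is unavoidable.

**Proposition 8.** *Let $N=2^r\ge16$. There are a support $K$ of size $N/2$ and two sample sets with the same profile, and with the same count in every class modulo $2^h$ for $h<r$, that behave as follows. For the first set, almost every signal with support $K$ is unique. For the second, no such signal is unique, and $s-\rho=N/8-1$.*

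*Proof.* Put $L=N/8$ and $K=\{k:k\equiv\pm1,\pm2\pmod8\}$. For $a\in\{3,7\}$, let

$$A_a=L\mathbb Z_N\cup\{b+Ll:\ 0<b<L,\ l\in\{0,1,4,a\}\}.$$

The two sets differ by exchanging points at distance $N/2$. This gives the statements about profiles and counts.

For a signal $x$, put $x_b(l)=x(b+Ll)$ for $0\le b<L$. By a dimension count, this identifies the signals whose spectrum lies in $K$ with the $L$-tuples of length-$8$ signals whose spectra lie in $\{\pm1,\pm2\}$. Such a length-$8$ signal vanishes at $0$ and $4$ exactly when it has the form

$$\alpha\sin(\pi l/4)+\beta\sin(\pi l/2).$$

Its values at $l=1,7,3$ are, respectively,

$$\alpha/\sqrt2+\beta,\qquad-(\alpha/\sqrt2+\beta),\qquad\alpha/\sqrt2-\beta.$$

For $A_7$, each $b\ne0$ therefore leaves exactly one free parameter. Hence $s-\rho=L-1>0$, and no signal with support $K$ is unique.

Now let $x$ vanish on $A_3$ and have its spectrum in $K\cup\{k\}$, where $k\notin K$. Since $x_0=0$ and no member of $K$ is congruent to $k$ modulo $8$, the coefficient at $k$ vanishes. The values at $l=1$ and $l=3$ then force every $x_b$ to vanish. Thus (11) holds for $A_3$, and almost every signal is unique. ∎

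Any test based on the profiles, including those in [1], returns the same verdict for $A_3$ and $A_7$. For $A_7$ we have $\tau/\rho=4L/(3L+1)$, which tends to $4/3$.

## 5. Conclusion

At prime power lengths, residue counts control reconstruction on a given support through a flow in the FFT graph. The flow gives the rank to within a logarithmic factor on average over each profile. A routing margin of order $\log^2N$ gives uniqueness for almost all amplitudes and most sets with that profile. For a fixed exponent $r$, the flow gives the rank of every submatrix to within a constant factor.

We have not determined whether the logarithmic factor, or an absolute constant, holds for every individual sample set when $N=2^r$. We also do not know whether $\rho=\tau$ always holds for odd $p$.
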